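# Neighbouring Tail Levels Make Expected Shortfall Regression as Easy as Mean Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) is not elicitable, so ES regression is normally built on a second model, for the conditional quantile. In the ES panel regression of Hou, Kong, Wang and Wu, that second model prevents the latent factors from moving Value-at-Risk. We show that it can be dropped, for panels and far beyond them, when the ES model holds on an interval of tail levels. For every model class that is closed under shrinkage and under adding constants, the minimax risk of ES regression is within constant factors of the minimax risk of Gaussian mean regression. The constants depend neither on the class nor on the sample size, and only a second moment and a standard density condition are needed. Without the density condition, the worst-case price is one logarithmic factor, up to an iterated logarithm. If the model holds only at an isolated level, no class admits a uniformly consistent estimator. For the panel factor model we find the minimax rate jointly in the panel dimensions, the number of factors, the tail level and the spacing of the modelled levels. We also construct slope estimators that are asymptotically equivalent to those of an oracle who knows both the factors and the quantiles.

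## 1 Introduction

Expected shortfall at level $\tau$ averages the worst fraction $\tau$ of outcomes. Unlike the mean or Value-at-Risk (VaR), it does not minimize any expected loss (Weber, 2006; Gneiting, 2011). It does so only jointly with the quantile (Fissler and Ziegel, 2016).

Regression methods for ES therefore make assumptions about two functions. Dimitriadis and Bayer (2019), Patton et al. (2019), Barendse (2020) and He et al. (2023) pair a parametric ES equation with a parametric quantile equation. Olma (2021), Chetverikov et al. (2022) and Li et al. (2026) replace the quantile equation by smoothness conditions or by conditions on a nonparametric first stage. The closest results for general function classes are those of Barrera et al. (2022) and, for neural networks, Yu et al. (2025). Their ES bounds involve the error of a separately specified quantile learner.

The second equation is most restrictive in panels. Building on mean and quantile factor models (Bai, 2009; Ando and Bai, 2020; Chen et al., 2021), Hou et al. (2026a,b) let ES depend on covariates and latent factors. Their quantile equation contains the covariates only. As Section 2.1 shows, their generated response is then centred at ES only if the factors leave VaR unchanged. This excludes the ordinary factor model $Y_{it}=\lambda_i^\top f_t+e_{it}$.

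Their formulation also suggests a way out. They let slopes, loadings and factors vary with the tail level, and they fit the model at several levels. We ask what this ES specification delivers by itself. For a linear class the answer is immediate, because the quantile is a derivative in the level and is again linear. For a factor model, a smoothness ball or a shape constraint, differentiation leaves the class. Our contributions are as follows.

- **Equivalence with mean regression.** If the ES model holds on an interval of levels, ES regression and mean regression have the same minimax risk up to constants, uniformly over model classes (Theorem 3.1). Every minimax rate known for fixed-design Gaussian regression over such a class thus becomes a minimax rate for ES. Without densities, a logarithmic factor can be lost, and essentially no more. At an isolated level, uniform consistency is impossible. To our knowledge, no comparison of this kind was available.

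- **The minimax rate for ES factor models.** Theorem 3.2 gives matching upper and lower bounds with absolute constants. It needs no density and no condition on the covariates or on factor strength. It also shows exactly how close a second modelled level must be to replace the quantile equation.

- **Oracle inference when the factors move VaR.** It suffices to add the ES factors from two neighbouring levels to the first-stage quantile regression. The usual heteroskedasticity-robust standard errors are then valid (Theorem 3.3).

Several tools are borrowed. We use the variational formula of Rockafellar and Uryasev (2002) and its dual form (Ogryczak and Ruszczyński, 2002). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006), and our truncation follows the idea of Catoni (2012). Gaussian minimax risks are described through local entropy by Neykov (2023) and, for star-shaped sets, by Prasadan and Neykov (2024). Li et al. (2026) also use ES at neighbouring levels, as inputs to a loss function for linear models. What is new here is that each candidate fit derives thresholds from its own values at other levels, and that a comparison of two fits uses the threshold of whichever claims the higher ES.

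Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials.

*Notation.* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. $P_A$ projects onto the column space of $A$, and $M_A$ onto its orthogonal complement. We write $w_\pm$ for coordinatewise positive and negative parts, $\mathbf 1$ for the vector of ones, and $B(z,R)$ for a closed Euclidean ball. To *clip* a vector is to project each coordinate onto $[-2,2]$. The positive constants $c,C$ may change between occurrences.

## 2 Model Setup and Methodologies

We observe responses $Y_{it}$ and covariates $X_{it}\in\mathbb R^p$ for $i\le N$ and $t\le T$. We condition on the covariates and on all latent factors, and assume that the responses are then independent. Number the $n=NT$ cells by $j$, so that matrices are vectors in $\mathbb R^n$. Ordinary fixed-design regression is the case $N=1$.

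Let $Q_j$ be the quantile function of $Y_j$, and define $\Theta_u\in\mathbb R^n$ by
$$\Theta_{u,j}=\mathrm{ES}_u(Y_j)=\frac1u\int_0^uQ_j(s)\,ds .$$
The target is $\Theta_\tau$, where $0<\tau\le1/2$. Given a class $\mathcal G\subset\mathbb R^n$ and a set of levels $\mathcal U\subset(0,1)$ containing $\tau$, the model is
$$\Theta_u\in\mathcal G\quad\text{for every }u\in\mathcal U. \tag{2.1}$$
No relation between levels is imposed, and there is no equation for the quantile. The leading case is $\mathcal U_\tau=[\tau/2,3\tau/2]$. The ES factor model of Hou et al. (2026a) corresponds to
$$\mathcal M_r=\big\{(X_{it}^\top\beta_i+\lambda_i^\top f_t)_{i,t}:\ \beta_i\in\mathbb R^p,\ \lambda_i,f_t\in\mathbb R^r\big\}.$$

### 2.1 Thresholds and Neighbouring Levels

Write levels as $u=\tau x$, and put $I=[1/2,3/2]$. Define
$$q_j(x)=Q_j(\tau x),\qquad L_j(x)=\int_0^xq_j=x\,\Theta_{\tau x,j},\qquad Z_j(a,x)=xa-\tau^{-1}(a-Y_j)_+ .$$
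The function $L_j$ is convex with slope $q_j$. The variable $Z_j(a,1)$ is the usual generated response at threshold $a$.

Since $E(a-Y_j)_+=\tau\int_0^{1/\tau}(a-q_j)_+$, the bias $g_j(a,x)=L_j(x)-EZ_j(a,x)$ has three equivalent forms:
$$\begin{aligned}
g_j(a,x)&=\int_0^x(q_j-a)_++\int_x^{1/\tau}(a-q_j)_+\\
&=\sup_{0\le y\le1/\tau}\{L_j(x)+a(y-x)-L_j(y)\}\\
&=\frac1\tau\int_{q_j(x)}^a\{P(Y_j\le y)-\tau x\}\,dy .
\end{aligned}\tag{2.2}$$
For a vector $a$, we write $g(a,x)$ and $Z(a,x)$ for the vectors with coordinates $g_j(a_j,x)$ and $Z_j(a_j,x)$.

The bias vanishes exactly when $a$ is a $\tau x$-quantile of $Y_j$. Hence a threshold $X_{it}^\top\alpha_i$ is valid only if the factors do not move VaR. The bias is also never negative: a wrong threshold can only lower the mean of the generated response.

### 2.2 Estimation over a General Class

For weights $w\in[0,4]^n$ and a nonempty set of thresholds $\mathcal A\subset[-2,2]^n$, define
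$$S_x(w,\mathcal A)=\sup_{a\in\mathcal A}\sum_{j=1}^n\Big[xw_ja_j-\tau^{-1}\min\{w_j(a_j-Y_j)_+,\,72\}\Big].$$
This is $\sup_a\langle w,Z(a,x)\rangle$, truncated to handle heavy tails. The numerical constants reflect the choice of scale in Assumption 3.1.

> **Algorithm 1. Selection by pairwise comparisons**
>
> *Input:* a finite set $\mathcal I\subset I$ containing $1$; weights $\omega_x\ge1$ with $\omega_1=1$; and a finite set $\mathcal N\subset[-2,2]^n$. A *candidate* is a family $v=(v_x)_{x\in\mathcal I}$ of elements of $\mathcal N$, where $v_x$ is a guess for $L(x)$. Each candidate comes with nonempty threshold sets $\mathcal A_x(v)\subset[-2,2]^n$.
>
> 1. For $v\ne v'$, let $x$ be the smallest level attaining $d(v,v')=\max_x\|v_x-v'_x\|/\omega_x$. Put $w=v_x-v'_x$.
> 2. Say that $v$ *defeats* $v'$ if
> $$S_x(w_+,\mathcal A_x(v))-S_x(w_-,\mathcal A_x(v'))\ \ge\ \tfrac12\langle w,v_x+v'_x\rangle. \tag{2.3}$$
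> 3. Let $\mathrm{rad}(v)$ be the largest $d(v,v')$ over all $v'$ that defeat $v$, or $0$ if there is none. Choose $\widehat v$ to minimize $\mathrm{rad}$.
>
> *Output:* $\widehat\Theta=\widehat v_1$.

In each cell, (2.3) uses the threshold of the candidate that claims the higher ES. If that candidate is right, its values at neighbouring levels give it a good threshold. If it is wrong, no threshold can raise the mean of the generated response to the value it claims. The inputs are specified in the proofs.

### 2.3 Estimation of the Slopes in the ES Factor Model

Inference on unit $i$ needs only quantile regression and least squares. Indeed, maximizing $\sum_jZ_j(a_j,x)$ is the same as minimizing the check loss at level $\tau x$. Write $X_i=(X_{i1},\dots,X_{iT})^\top$. Each optimization in Steps 1 and 2 is carried out to within $1$ of its global optimum.

> **Algorithm 2. Three-stage estimation for unit $i$**
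>
> Put $b=T^{-1/6}/4$.
>
> 1. Leave out unit $i$. For each $x\in\{1-b,1,1+b\}$, maximize $\sum_jZ_j(a_j,x)$ over the matrices $a\in\mathcal M_{2r}$ with entries in $[-2,2]$. Fit $\mathcal M_r$ by least squares to the resulting responses $Z(a,x)$. Call the fitted $T\times r$ factor matrix $\widehat F_x$.
> 2. Maximize $\sum_tZ_{it}(a_t,1)$ over the clipped vectors of the column space of $(X_i,\widehat F_{1-b},\widehat F_{1+b})$. Call the resulting response vector $\widehat Z_i$.
> 3. Regress $\widehat Z_i$ on $(X_i,\widehat F_1)$, with residuals $\widehat\varepsilon_t$.
>
> *Output:* the coefficient $\widehat\beta_i$ of $X_i$ and, with $\widehat X=M_{\widehat F_1}X_i$,
> $$\widehat V_i=(\widehat X^\top\widehat X)^{-1}\Big(\sum_t\widehat\varepsilon_t^{\,2}\widehat X_t\widehat X_t^\top\Big)(\widehat X^\top\widehat X)^{-1}.$$

## 3 Theoretical Results

### 3.1 Non-Asymptotic Theory for General Classes

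**Assumption 3.1 (Tail Second Moment).** For every $j$, $(2\tau)^{-1}\int_0^{2\tau}Q_j(u)^2\,du\le1$.

**Assumption 3.2 (Regularity of the Density).** Each $Y_j$ has a density bounded by $M$. On $[Q_j(\tau/2),Q_j(3\tau/2)]$, this density is at least $1/M$ and is $M$-Lipschitz.

Assumption 3.1 fixes the unit of measurement and allows heavy tails. By monotonicity of $q_j$ and the Cauchy–Schwarz inequality, it gives
$$|q_j(x)|\le2,\qquad|L_j(x)|\le2\qquad(x\in I). \tag{3.1}$$
Assumption 3.2 is standard in quantile regression. Neither assumption relates one cell to another.

Define the minimax risk
$$\mathcal R(\mathcal G,\mathcal U)=\inf_{\widehat\Theta}\sup\ n^{-1}E\|\widehat\Theta-\Theta_\tau\|^2,$$
where the supremum runs over all product laws satisfying (2.1) and Assumption 3.1. Let $\mathcal R_M(\mathcal G,\mathcal U)$ be the same risk when Assumption 3.2 is also imposed. The benchmark is mean regression from $y=\theta+\xi$, with $\xi$ standard normal in $\mathbb R^n$:
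$$\rho(\mathcal G)=\inf_{\widehat\theta}\ \sup_{\theta\in\mathcal G\cap[-1,1]^n}n^{-1}E\|\widehat\theta(y)-\theta\|^2 .$$

Call a nonempty set $\mathcal G\subset\mathbb R^n$ a *regression class* if $\alpha\theta+\mu\mathbf 1\in\mathcal G$ for all $\theta\in\mathcal G$, $\alpha\in[0,1]$ and $\mu\in\mathbb R$. With a free intercept, this covers sparse linear models, smoothness balls, additive models, monotone and convex functions, neural networks with a linear output layer, and factor models.

**Theorem 3.1.** *Fix $\tau\in(0,1/2]$ and $M\ge M_0$, where $M_0$ depends only on $\tau$. There are constants $c,C$, depending only on $(\tau,M)$, such that the following holds for every $n$ and every regression class $\mathcal G\subset\mathbb R^n$. Write $\rho=\rho(\mathcal G)$ and $\ell=\log(e/\rho)$.*

*(i) With the density condition,*
$$c\,\rho\ \le\ \mathcal R_M(\mathcal G,\mathcal U_\tau)\ \le\ C\rho .$$

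*(ii) Without it,*
$$c\,\rho\ \le\ \mathcal R(\mathcal G,\mathcal U_\tau)\ \le\ C\rho\,\ell\log(e\ell).$$
*Moreover, there is a sequence of convex regression classes with $\rho\to0$ and $\mathcal R(\mathcal G,\mathcal U_\tau)\ge c\rho\ell$.*

*(iii) If $\tau$ is an isolated point of $\mathcal U$, then $\mathcal R_M(\mathcal G,\mathcal U)\ge c'$, where $c'>0$ depends only on $(\tau,\mathcal U)$.*

Part (i) says that non-elicitability costs only a constant factor, whatever the class. For example, if ES is monotone in a scalar covariate with distinct values at every level in $\mathcal U_\tau$, the minimax risk is of order $n^{-2/3}$. The quantile need not be monotone. Part (ii) covers atoms and gaps in the distribution, and shows that the density condition in (i) cannot be deleted. Part (iii) shows that a model at finitely many fixed levels needs some further restriction, even when $\mathcal G$ contains only constants.

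The upper bounds all follow from one property of Algorithm 1. For $\mathcal A\subset[-2,2]^n$, let
$$J(\mathcal A)=\sup_\mu\int_0^4\sqrt{1+\log\mathsf N(z,\mathcal A,L^2(\mu))}\,dz\ \ge4,$$
where $\mathsf N$ is the covering number and $\mu$ ranges over probability measures on the cells.

**Proposition 3.1.** *There are absolute constants $c_0,C>0$ with the following property. Let Assumption 3.1 hold. Fix a candidate $v^*$, thresholds $a^*_x\in\mathcal A_x(v^*)$ and a number $\eta_0>0$. Put $\mathcal B_\eta=\{v:d(v,v^*)\le2\eta\}$ and $\mathcal A_{x,\eta}=\bigcup_{v\in\mathcal B_\eta}\mathcal A_x(v)$. Suppose that, for all $x\in\mathcal I$ and $\eta\ge\eta_0$,*
$$\|v_x^*-L(x)\|^2+\|g(a_x^*,x)\|^2\le c_0\,\omega_x^2\eta_0^2, \tag{3.2}$$
$$\log\#\{v_x:v\in\mathcal B_\eta\}+J(\mathcal A_{x,\eta})^2\le c_0\tau\omega_x^2\eta^2, \tag{3.3}$$
$$\sum_{y\in\mathcal I}\exp(-c_0\tau\omega_y^2\eta_0^2)\le1. \tag{3.4}$$
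*Then the output of Algorithm 1 satisfies $E\|\widehat\Theta-\Theta_\tau\|^2\le C\eta_0^2$.*

Only the single candidate $v^*$ needs good thresholds. No bound on the error of a quantile estimator enters.

### 3.2 The Minimax Rate of the ES Factor Model

Let
$$\Delta=\inf\{|u/\tau-1|:u\in\mathcal U,\ u\ne\tau\},$$
with $\Delta=\infty$ if $\mathcal U=\{\tau\}$.

**Theorem 3.2.** *Let $1\le r\le\min(N,T)$, $0\le p\le T$ and $0<\tau\le1/2$, and let $\mathcal U$ be any set of levels containing $\tau$. Then, up to absolute constants,*
$$\sup_X\ \mathcal R(\mathcal M_r,\mathcal U)\ \asymp\ \min\Big\{1,\ \frac{p+r}{\tau T}+\frac r{\tau N}+\Delta^2\Big\},$$
*where the supremum is over all covariate arrays. With $p$ deleted from the right side, the lower bound holds for every array. The estimator attaining the upper bound does not depend on $\mathcal U$.*

The first two terms in the sum are unavoidable even when VaR is known to be zero. The price of having no quantile equation is therefore $\Delta^2$. For fixed $\tau,p,r$ and $\mathcal U$, uniformly consistent estimation as $N,T\to\infty$ is possible if and only if $\tau$ is a limit point of $\mathcal U$. A single extra level at distance $O(\min(N,T)^{-1/2})$ already gives the full rate.

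### 3.3 Asymptotic Normality

Let $\beta_{i,u}$, $\lambda_{i,u}$ and $F_u=(f_{1,u},\dots,f_{T,u})^\top$ be the parameters at level $u$.

**Assumption 3.3 (Factor Structure and Identification).** Model (2.1) holds with $\mathcal G=\mathcal M_r$ and $\mathcal U=\mathcal U_\tau$. For all $i,t$ and $u\in\mathcal U_\tau$:

1. $\|X_{it}\|$, $\|\lambda_{i,u}\|$, $\|f_{t,u}\|$ and $E\min(Y_{it},0)^4$ are at most $M$.
2. The smallest eigenvalue of $T^{-1}(X_i,F_u)^\top(X_i,F_u)$ is at least $1/M$.
3. For all $T\times r$ matrices $F$ and $G$, $\ N^{-1}\sum_k\|M_{(X_k,F)}G\lambda_{k,u}\|^2\ge M^{-1}\|M_FG\|^2$.

Parts 2 and 3 correspond to Assumption 3.5 of Hou et al. (2026a); see also Ando and Bai (2020). A regressor shared by all units, such as the intercept, cannot be separated from the factors, and here it is counted among them.

Let $\widehat\beta_i^{\,\rm or}$ be the coefficient of $X_i$ in the infeasible regression of $Z_{it}(Q_{it}(\tau),1)$ on $(X_i,F_\tau)$.

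**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold with $\tau$, $M$, $p\ge1$ and $r$ fixed. Let $N,T\to\infty$ with $N\asymp T$. Then, for every unit $i$, Algorithm 2 satisfies*
$$\sqrt T\,(\widehat\beta_i-\widehat\beta_i^{\,\rm or})\xrightarrow{p}0,\qquad \widehat V_i^{-1/2}(\widehat\beta_i-\beta_{i,\tau})\xrightarrow{d}N(0,I_p).$$

The factors may now move the whole conditional distribution. The quantile matrix can have up to $2r$ factors, and nothing is assumed about their strength.

## 4 Conclusion

An ES model that holds on an interval of levels needs no companion model for the quantile. Under a standard density condition it can be estimated at the minimax rate of mean regression, for every regression class. In panels, this frees the factors to move VaR while keeping optimal rates and oracle inference.

Some limits remain. Our observations are conditionally independent, whereas Hou et al. (2026a) allow weakly dependent errors. Algorithm 1 is not computationally efficient, and Algorithm 2 uses global solutions of nonconvex problems, as is common in the theory of interactive effects. The two bounds on the worst-case price in Theorem 3.1(ii) differ by the factor $\log(e\ell)$.

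# Supplementary Materials

Constants are absolute in Sections A and C. They depend on $(\tau,M)$ in Section B, and on the fixed quantities of Theorem 3.3 in Section D.

## A Proof of Proposition 3.1

Let $c_1$ be the constant of Lemma A.1, and put $c_0=\min(c_1/3,1/25)$. Exchanging $v$ and $v'$ changes the sign of both sides of (2.3). Thus one of any two distinct candidates defeats the other, and
$$d(\widehat v,v^*)\le\max\{\mathrm{rad}(\widehat v),\mathrm{rad}(v^*)\}=\mathrm{rad}(v^*).$$

Fix $\eta\ge\eta_0$ and a candidate $v$ with $\eta<d(v,v^*)\le2\eta$. Let $x$ be the level at which $v$ and $v^*$ are compared. Put $w=v_x-v_x^*$ and $s=\|w\|^2>\omega_x^2\eta^2$. By (3.2), (3.3) and Lemma A.1, with probability at least $1-2e^{-c_1\tau s}$,
$$S_x(w_+,\mathcal A_{x,\eta})\le\langle w_+,L(x)\rangle+s/8,\qquad S_x(w_-,\{a_x^*\})\ge\langle w_-,L(x)\rangle-s/8 .$$
This event depends on $v$ only through $(x,v_x)$. The statistic $S_x$ is monotone in its set argument. So on this event, the left side of (2.3) minus the right side, with $v'=v^*$, is at most
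$$\langle w,L(x)-v_x^*\rangle-s/2+s/4\le s/5-s/4<0 .$$

Take a union bound over $(x,v_x)$, using (3.3) and (3.4). The probability that some candidate at distance in $(\eta,2\eta]$ defeats $v^*$ is at most
$$2\sum_x\exp(-2c_0\tau\omega_x^2\eta^2)\le2\exp(-c_0\tau\eta^2).$$
Condition (3.3) at $x=1$ gives $c_0\tau\eta_0^2\ge16$. Summing over $\eta=2^k\eta_0$, $k\ge0$, we obtain $E\,\mathrm{rad}(v^*)^2\le C\eta_0^2$. Finally, $\|\widehat v_1-\Theta_\tau\|\le d(\widehat v,v^*)+\|v_1^*-L(1)\|$. ∎

**Lemma A.1.** *There is an absolute $c_1>0$ such that the following holds under Assumption 3.1, for $x\in I$, $w\in[0,4]^n$ and $s\ge\|w\|^2$.*

*(a) If $J(\mathcal A)^2\le c_1\tau s$, then $P\{S_x(w,\mathcal A)>\langle w,L(x)\rangle+s/8\}\le e^{-c_1\tau s}$.*

*(b) If $a\in[-2,2]^n$ and $\|g(a,x)\|^2\le c_1s$, then $P\{S_x(w,\{a\})<\langle w,L(x)\rangle-s/8\}\le e^{-c_1\tau s}$.*

*Proof.* Write $Y_j=Q_j(U_j)$ with independent uniform $U_j$, and let $B_j=1\{U_j\le2\tau\}$. For $|a_j|\le2$,
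$$E\,B_j(a_j-Y_j)_+^2\le\tau\int_0^2(a_j-q_j)^2\le18\tau. \tag{A.1}$$

(a) Put $V_j(a)=B_j\min\{w_j(a_j-Y_j)_+,72\}$. We have $\min(z,72)\ge z-z^2/288$ and $\int_0^2(a_j-q_j)_+\ge xa_j-L_j(x)$. Together with (A.1), these give
$$xw_ja_j-\tau^{-1}EV_j(a)\le w_jL_j(x)+w_j^2/16 .$$
Hence $S_x(w,\mathcal A)\le\langle w,L(x)\rangle+s/16+\Xi/\tau$, where $\Xi=\sup_a\sum_j\{EV_j(a)-V_j(a)\}$.

Note that $|V_j(a)-V_j(a')|\le w_jB_j|a_j-a_j'|$. Symmetrize, and apply Dudley's entropy bound conditionally on the $U_j$, with $\mu_j\propto w_j^2B_j$. This gives
$$E\,\Xi\le CJ(\mathcal A)\,E\Big(\sum_jw_j^2B_j\Big)^{1/2}\le CJ(\mathcal A)\sqrt{\tau s}.$$
The summands are bounded by $72$, and their variances add up to at most $18\tau s$. Talagrand's inequality for independent, not identically distributed variables (Klein and Rio, 2005) gives $\Xi\le2E\,\Xi+C\sqrt{\tau st}+Ct$ with probability at least $1-e^{-t}$. For $t=c_1\tau s$ and small $c_1$, this bound is at most $\tau s/16$.

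(b) The mean of $S_x(w,\{a\})$ is at least $\langle w,L(x)-g(a,x)\rangle\ge\langle w,L(x)\rangle-\sqrt{c_1}\,s$. On $(2,1/\tau)$ we have $a_j-q_j\le4$. So (A.1) and (2.2) give $E(a_j-Y_j)_+^2\le18\tau+4\tau g_j(a_j,x)$. The independent variables $\min\{w_j(a_j-Y_j)_+,72\}$ therefore have total variance at most $18\tau s+16\tau\langle w,g(a,x)\rangle\le34\tau s$. Apply Bernstein's inequality to their sum, with deviation $\tau s/16$, and take $c_1$ small. ∎

## B Proof of Theorem 3.1

Put $K=\mathcal G\cap[-1,1]^n$. If (2.1) holds on $\mathcal U_\tau$, then $L(x)/2=(x/2)\Theta_{\tau x}\in K$ for every $x\in I$, by (3.1).

Take $\delta$ and $\mathcal N$ from Lemma B.1. Let $v_x^*\in\mathcal N$ be a nearest point to $L(x)$, so that $\|v_x^*-L(x)\|\le2\delta$. For $k\ge1$, define the grid $\mathcal I_k=\{1/2+l2^{-k}:0\le l\le2^k\}$.

**Upper bound in (i).** Choose $m\ge1$ with $16^{-m}\sqrt n\le1$, and let $\mathcal I=\mathcal I_m$. Put $\omega_x=\sqrt{k(x)}$, where $k(x)$ is the smallest $k\ge1$ with $x\in\mathcal I_k$.

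*Step 1: thresholds.* Fix $x\in\mathcal I$ and a candidate $v$, and work in one cell. For each $k\le m$, fix three consecutive points of $\mathcal I_k$ whose range contains $x$. Let $\dot v^{(k)}$ be the derivative at $x$ of the quadratic that interpolates $v$ at these points. Let $\nu_k$ be the largest of the three errors $|v_y-L(y)|$.

Under Assumption 3.2, $q'$ equals $\tau$ divided by the density at $q$. Hence $L''=q'$ is Lipschitz on $I$. The differentiation formula is exact for quadratics and has coefficients $O(2^k)$. Taylor's theorem therefore gives
$$|\dot v^{(k)}-q(x)|\le C_0(4^{-k}+2^k\nu_k) \tag{B.1}$$
for some $C_0=C_0(\tau,M)\ge2$.

We combine the scales successively, in the spirit of Lepski (1990). Put $a^{(0)}=0$, and let $a^{(k)}$ be the projection of $\dot v^{(k)}$ onto the interval
$$[a^{(k-1)}-C_04^{1-k},\ a^{(k-1)}+C_04^{1-k}]\cap[-2,2]. \tag{B.2}$$
Doing this in every cell gives a vector $a^{(m)}$. Set $\mathcal A_x(v)=\{a^{(m)}\}$.

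*Step 2: bias.* We claim that
$$|a^{(k)}-q(x)|\le C_04^{-k}+\sigma_k,\qquad \sigma_k=C_0\sum_{l=1}^k\min(2^l\nu_l,\ 8\cdot4^{-l}).$$
This holds for $k=0$. If it holds for $k-1$, the projection $\pi$ of $q(x)$ onto (B.2) satisfies $|\pi-q(x)|\le\sigma_{k-1}$. Projection is a contraction, and (B.2) has length at most $8C_04^{-k}$. So (B.1) gives
$$|a^{(k)}-\pi|\le C_04^{-k}+C_0\min(2^k\nu_k,\ 8\cdot4^{-k}),$$
and the claim follows.

Bound each minimum by the geometric mean and apply the Cauchy–Schwarz inequality. This gives $\sigma_m^2\le C\sum_l2^{-l/2}\nu_l$. The density is at most $M$, so the last form of (2.2) yields
$$g(a^{(m)},x)\le C|a^{(m)}-q(x)|^2\le C\Big(16^{-m}+\sum_{l\le m}2^{-l/2}\nu_l\Big).$$
For $v=v^*$, the vector of the $\nu_l$ across cells has norm at most $2\sqrt3\,\delta$. By the triangle inequality, the threshold $a_x^*$ of $v^*$ satisfies $\|g(a_x^*,x)\|\le C\delta$.

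*Step 3: complexity.* Let $\eta\ge\delta$. By (B.2), $\|a^{(m)}-a^{(k)}\|_\infty\le2C_04^{-k}$. The vector $a^{(k)}$ depends on at most $3k$ of the vectors $v_y$, all with $y\in\mathcal I_k$. For $v\in\mathcal B_\eta$, each of these lies in $\mathcal N\cap B(v_y^*,2\sqrt k\,\eta)$. By Lemma B.1, $\mathcal A_{x,\eta}$ is covered in supremum norm by
$$(4\sqrt k\,\eta/\delta)^{9k\delta^2}$$
balls of radius $2C_04^{-k}$. This also holds for $k>m$, because it then bounds the cardinality of the set. Splitting the entropy integral at these radii gives
$$J(\mathcal A_{x,\eta})\le C\sum_{k\ge1}4^{-k}\sqrt{1+9k\delta^2\log(4\sqrt k\,\eta/\delta)}\le C\delta\sqrt{\log(4\eta/\delta)} .$$
The left side of (3.3) is thus at most $C\delta^2\log(4\omega_x\eta/\delta)$.

Take $\eta_0=C_1\delta$ with $C_1$ large. Then (3.2) and (3.3) hold. So does (3.4), because $\delta\ge1$ and its left side is at most $\sum_{k\ge1}(2^k+1)e^{-c_0\tau kC_1^2}$. Proposition 3.1 bounds the risk by $C\delta^2/n\le C\rho$.

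**Upper bound in (ii).** Let $m=\lceil\log_2(2/\rho)\rceil\le C\ell$ and $\mathcal I=\mathcal I_m\setminus\{1/2,3/2\}$. For $x\in\mathcal I$ at distance $z$ from the boundary of $I$, put
$$\omega_x=\frac1{2z},\qquad H_x=\{0\}\cup\{\pm2^{-k}:2^{-m}\le2^{-k}\le z/2\}.$$
For $h\in H_x$ we have $x+h\in\mathcal I$ and $\omega_{x+h}\le2\omega_x$. Let $\mathcal A_x(v)=\{a\}$, where $a_j$ is the smallest maximizer over $[-2,2]$ of
$$a_j\mapsto\min_{h\in H_x}(v_{x+h,j}-a_jh).$$

Consider $v=v^*$ in one cell, and put $\nu=\max_{h\in H_x}|v^*_{x+h}-L(x+h)|$. By convexity of $L$, the criterion at $q(x)$ is at least $L(x)-\nu$. Hence the maximizer $a$ satisfies
$$\varphi(h):=L(x)+ah-L(x+h)\le2\nu\qquad(h\in H_x).$$
The function $\varphi$ is concave, $\varphi(0)=0$, and $g(a,x)=\sup\varphi$ by (2.2). By (3.1), $\varphi(h)\le4|h|$ on its whole domain, on which $|h|\le1/\tau$.

Suppose $z>2^{-m}$. For every $|h|>2^{-m}$ there is $h'\in H_x$ with $1\le h/h'\le4/(\tau z)$. Concavity then gives $\varphi(h)\le(h/h')\varphi(h')\le8\nu/(\tau z)$. If instead $z=2^{-m}$, use $\varphi\le4/\tau$. In both cases $g(a,x)\le C\omega_x(\nu+2^{-m})$. Summing squares over cells gives
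$$\|g(a_x^*,x)\|^2\le C\omega_x^2(m\delta^2+n4^{-m})\le C\omega_x^2m\delta^2 .$$

For $v\in\mathcal B_\eta$, the threshold depends on at most $2m+1$ points of $\mathcal N$, each in a fixed ball of radius $4\omega_x\eta$. So the left side of (3.3) is at most $Cm\delta^2\log(8\omega_x\eta/\delta)$. Also $\#\mathcal I<2^m$. Conditions (3.2)–(3.4) therefore hold with $\eta_0^2=C_1m\log(em)\delta^2$ and $C_1$ large. Proposition 3.1 gives the bound.

**The lower bound $c\rho$.** Choose $M_0$ so that $N(0,\tau)$ satisfies Assumption 3.2 with constant $M_0/2$. For $\theta\in K$, let $Y=\sqrt\tau(\theta+\xi)$. Assumptions 3.1 and 3.2 hold. Moreover $\Theta_u=\sqrt\tau\,\theta+\mu_u\mathbf 1\in\mathcal G$, with known constants $\mu_u$. Hence both risks are at least $\tau\rho$.

**Necessity of the logarithm.** Given $m\ge1$, let $n\ge m^24^m$ be a multiple of $m$. Split the cells into $m$ equal groups, and let $V$ be the space of vectors that are constant on groups. The set
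$$\mathcal G=\{\theta:\operatorname{dist}(\theta,V)^2\le22\,n4^{-m}/m\}$$
is a convex regression class. Projecting $y$ onto $V$ shows that $\rho\le22\cdot4^{-m}/m+m/n\le23\cdot4^{-m}/m$. Since $z\log(e/z)$ increases on $(0,1]$, we get $\rho\ell\le C4^{-m}$.

In group $l$, use the two laws of Lemma B.3 with $b=2^{-l}$ and $\sigma=2^{l-m}$. For any assignment of signs to cells,
$$\operatorname{dist}(L(x),V)^2\le\frac nm\sum_{l:\,2^{-l}>|x-1|}4\cdot4^{l-m}(x-1)^2\le\frac{16}3\cdot\frac{n4^{-m}}m .$$
Thus $\Theta_{\tau x}=L(x)/x\in\mathcal G$ for $x\in I$. Under the product of the mixtures, $\Theta_u\in V$ for all $u$. In every cell, mixing lowers ES by $2^{-m}/6$. Lemma B.2 gives $\mathcal R(\mathcal G,\mathcal U_\tau)\ge4^{-m}/144\ge c\rho\ell$.

**Part (iii).** Choose $b\in(0,1/2)$ such that $\tau$ is the only point of $\mathcal U$ in $(\tau-\tau b,\tau+\tau b)$. Let $\psi$ be smooth and compactly supported in $(1-b,1+b)$, with $\psi(1)=1$ and $\int_{1-b}^1\psi=\int_1^{1+b}\psi=0$. Let $q_0(x)$ be the $\tau x$-quantile of $N(0,\tau)$, and put $q_\pm=q_0\pm\epsilon\psi$.

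For small $\epsilon>0$, these functions are increasing and define laws $P_\pm$. Their densities differ from the normal density only on a fixed compact set, and converge to it in $C^1$ as $\epsilon\to0$. Fix $\epsilon$ so small that $P_+$, $P_-$ and their equal mixture satisfy Assumptions 3.1 and 3.2 with constant $M_0$.

The laws $P_\pm$ have the same ES at every level in $\mathcal U$. So for every assignment of signs, and also for the product of mixtures, $\Theta_u$ is a constant vector for all $u\in\mathcal U$. Constant vectors belong to $\mathcal G$.

By (2.2), $\mathrm{ES}_\tau=\max_aEZ(a,1)$. Mixing therefore lowers ES by $\gamma=\frac12\min_a\{g_+(a,1)+g_-(a,1)\}$. This is positive, because the two laws have different, unique $\tau$-quantiles. Apply Lemma B.2. ∎

**Lemma B.1.** *Let $\delta^2=128n\rho+1$. Then $0<\rho\le1$ and $\delta^2\le Cn\rho$. There is a finite set $\mathcal N\subset2K$ such that every point of $2K$ is within $2\delta$ of $\mathcal N$, and*
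$$\#\{\mathcal N\cap B(z,R)\}\le(2R/\delta)^{3\delta^2}\qquad(z\in\mathbb R^n,\ R\ge\delta).$$

*Proof.* The zero estimator gives $\rho\le1$. The points $0$ and $n^{-1/2}\mathbf 1$ of $K$ are at distance $1$, so the two-point bound gives $n\rho\ge c$.

Take $k$ points of $2K\cap B(z,R)$ at mutual distances greater than $R/2$, and multiply them by $\delta/(2R)$. Because $\mathcal G$ is closed under shrinkage, the new points lie in $K$. They lie in a ball of radius $\delta/2$ and are $\delta/4$-separated. By Fano's inequality, any test between them has average error probability at least $1-(\delta^2/8+\log2)/\log k$. If $\log k>2\delta^2$, this exceeds $1/2$, and then $n\rho\ge\delta^2/128$, a contradiction.

So for every $R\ge\delta$, the set $2K\cap B(z,R)$ is covered by $e^{2\delta^2}$ balls of radius $R/2$. Iterating $\lceil\log_2(R/\delta)\rceil$ times covers it by $(2R/\delta)^{3\delta^2}$ balls of radius at most $\delta$. Let $\mathcal N$ be a maximal subset of $2K$ with mutual distances greater than $2\delta$. Each of the small balls contains at most one of its points. ∎

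**Lemma B.2.** *For each cell, let $P_{j,+}$ and $P_{j,-}$ have the same $\mathrm{ES}_\tau$, and let their equal mixture have $\mathrm{ES}_\tau$ lower by $\gamma$. If a model contains all $2^n$ products of the $P_{j,\pm}$ and the product of the mixtures, its minimax risk is at least $\gamma^2/4$.*

*Proof.* The $2^n$ products share a target $\Theta$. Their average is the product of the mixtures, whose target is $\Theta-\gamma\mathbf 1$. Write $\bar E$ for its expectation. The maximal risk of $\widehat\Theta$ is at least
$$\frac1{2n}\bar E\big\{\|\widehat\Theta-\Theta\|^2+\|\widehat\Theta-\Theta+\gamma\mathbf 1\|^2\big\}\ge\gamma^2/4. \qquad ∎$$

The next lemma is a quantitative form of the fact that the level sets of ES are not convex (Weber, 2006; Gneiting, 2011).

**Lemma B.3.** *For $0<b\le1/2$ and $0<\sigma\le1$ there are laws $P_\pm$ on $[-1,1]$ such that*
$$|L_+(x)-L_-(x)|\le2\sigma|x-1|\,1\{|x-1|<b\}\quad\text{for all }x,$$
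*and their equal mixture has $\mathrm{ES}_\tau$ equal to $L_\pm(1)-\sigma b/6$.*

*Proof.* Put $q_\pm(x)=\sigma\phi_\pm((x-1)/b)$, where
$$\phi_+(y)=\begin{cases}-1,&y\le-1/3,\\ 1/2,&-1/3<y\le1,\\ 1,&y>1,\end{cases}\qquad \phi_-(y)=\begin{cases}-1,&y\le-1,\\ -1/2,&-1<y\le1/3,\\ 1,&y>1/3.\end{cases}$$
These functions agree outside $[-1,1]$. Both have integral $-1/2$ over $[-1,0]$ and $1/2$ over $[0,1]$. This proves the first claim.

On $[-1,1]$, the corresponding function for the mixture takes the values $-1,-1/2,1/2,1$ on successive intervals of lengths $1/3,2/3,2/3,1/3$. Its integral over $[-1,0]$ is $-2/3$, which proves the second claim. ∎

## C Proof of Theorem 3.2

**Upper bound.** The zero estimator has risk at most $4$, and so does Algorithm 1 up to a constant. We may therefore assume $\Delta<1/4$. Put $D=Np+r(N+T)$ and $\delta^2=D/\tau$.

Run Algorithm 1 with $\mathcal I=\{1\}$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal M_r\cap[-2,2]^n$. Give every candidate the threshold set $\mathcal A=\mathcal M_{2r}\cap[-2,2]^n$. Let $v^*\in\mathcal N$ be nearest to $\Theta_\tau$.

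Choose $x\ne1$ with $\tau x\in\mathcal U$ and $(x-1)^2\le\Delta^2+1/(16n)$. Then $x\in I$. Put
$$a^*=\frac{L(x)-L(1)}{x-1}\in\mathcal M_{2r}. \tag{C.1}$$
Each $a_j^*$ lies between $q_j(1)$ and $q_j(x)$, so $a^*\in\mathcal A$. In the first form of (2.2), only levels between $1$ and $x$ contribute. Hence $g_j(a_j^*,1)\le4|x-1|$, and the left side of (3.2) is at most $\delta^2+16n\Delta^2+1$.

Differences of points of $\mathcal N$ lie in $\mathcal M_{2r}$. By Lemma C.1, the left side of (3.3) is at most $CD\log(C\eta/\delta)$ for $\eta\ge\delta$. Condition (3.4) is trivial. Proposition 3.1 applies with $\eta_0^2=C(D/\tau+n\Delta^2)$, and dividing by $n$ gives the bound.

**Lower bound.** Suppose the cells can be split into $k$ blocks, of sizes between $n/(2k)$ and $2n/k$, so that all block-constant matrices lie in $\mathcal M_r$. Put $h^2=\min\{1/4,k/(2\tau n)\}$. In each block choose $\pi\in\{\tau/2,\tau(1+h)/2\}$. Let $Y_j=-1$ with probability $\pi$, and $Y_j=0$ otherwise.

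Assumption 3.1 holds, and (2.1) holds at every level. The $\tau$-quantile is $0$ and $\mathrm{ES}_\tau=-\pi/\tau$. Changing the choice in one block moves the target there by $h/2$. The Kullback–Leibler divergence of this change is at most $(2n/k)\tau h^2\le1$. Assouad's lemma gives risk at least $ch^2$.

Splitting the dates into $r$ nearly equal groups, separately within each unit but in the same way for all units, gives $k=Nr$. Exchanging the roles of units and dates gives $k=Tr$. If the covariates are the indicators of $p$ nearly equal groups of dates, we also obtain $k=Np$.

Finally, if $\Delta>0$, apply Lemmas B.2 and B.3 with $\sigma=1$ and $b=\min(\Delta,1/2)$ in every cell. All the resulting matrices $\Theta_u$, $u\in\mathcal U$, are constant and so lie in $\mathcal M_r$. The risk is at least $b^2/144$. The largest of these lower bounds has the stated order. ∎

**Lemma C.1.** *Let $\mathcal P\subset\mathbb R^n$ be the image of $\mathbb R^D$ under a polynomial map of degree at most two, and let $0<z\le1$.*

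*(a) For every probability measure $\mu$, a $z$-separated set in $L^2(\mu)$ of clipped elements of $\mathcal P$ has at most $(C/z)^{CD}$ points.*

*(b) A $zR$-separated subset of $\mathcal P\cap B(0,R)$ has at most $(C/z)^{CD}$ points.*

*Proof.* Associate with $v\in\mathcal P$ the set $\{(y,y_0)\in\mathbb R^{n+1}:\langle y,v\rangle+y_0>0\}$. Membership is one quadratic inequality in $D$ parameters, so these sets have VC dimension at most $CD$ (Goldberg and Jerrum, 1995). By Haussler (1995), under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $z$ has at most $(C/z)^{CD}$ members.

For (a), let $y$ be a coordinate vector drawn from $\mu$, and let $y_0$ be uniform on $[-2,2]$. The symmetric difference has measure equal to one quarter of the $L^1(\mu)$ distance between the clipped vectors. This is at least $z^2/16$.

For (b), let $(Ry,y_0)$ be standard normal. The symmetric difference has measure $\vartheta/\pi$, where $\vartheta$ is the angle between $(v/R,1)$ and $(v'/R,1)$ (Goemans and Williamson, 1995). We have $\sin\vartheta\ge\|v-v'\|/(2R)\ge z/2$. ∎

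## D Proof of Theorem 3.3

By Lemma D.2, with probability tending to one, $\widehat F_x$ has the same column space as $F_{\tau x}+\widehat G_x$, where $\|\widehat G_x\|=O_p(\sqrt{\log T})$. These matrices are independent of unit $i$. Write $L_i(x)$ and $q_i(x)$ for the vectors in $\mathbb R^T$ that belong to unit $i$.

The column space in Step 2 of Algorithm 2 contains $L_i(x)+x\widehat G_x\lambda_{i,\tau x}$ for $x=1\pm b$. It therefore contains their difference divided by $2b$. Since $L_{it}''$ is Lipschitz, the distance of this vector from $q_i(1)$ is at most
$$C\sqrt T\,b^2+O_p(\sqrt{\log T}/b)=O_p(T^{1/6}\sqrt{\log T}).$$
Clipping does not increase the distance.

Put $\varepsilon=Z_i(q_i(1),1)-L_i(1)$, $R=\widehat Z_i-Z_i(q_i(1),1)$ and $W=(X_i,F_\tau)$. Apply Lemma D.1 conditionally on the other units. It gives
$$\|R\|=O_p(T^{1/6}\sqrt{\log T}),\qquad W^\top R=O_p(T^{1/3}\log T).$$
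With $\widehat G=\widehat G_1$ and $\widehat W=(X_i,F_\tau+\widehat G)$, we have
$$\widehat Z_i=\widehat W(\beta_{i,\tau}^\top,\lambda_{i,\tau}^\top)^\top+\varepsilon+R-\widehat G\lambda_{i,\tau}.$$

The following terms are all $o_p(\sqrt T)$.

- $\widehat G^\top\varepsilon$, by independence.
- $W^\top R$, $\widehat G^\top R$ and $\widehat G^\top\widehat G$, by the bounds above.
- $F_\tau^\top\widehat G$, which is zero.
- $X_i^\top\widehat G=\widetilde X^\top\widehat G$, where $\widetilde X=M_{F_\tau}X_i$. This follows from Lemma D.2, because $\widetilde X$ has bounded entries.

Therefore $\widehat W^\top(\varepsilon+R-\widehat G\lambda_{i,\tau})=W^\top\varepsilon+o_p(\sqrt T)$. Also $T^{-1}(\widehat W^\top\widehat W-W^\top W)=o_p(1)$. This proves the first assertion.

Next, $\widehat\beta_i^{\,\rm or}-\beta_{i,\tau}=(\widetilde X^\top\widetilde X)^{-1}\widetilde X^\top\varepsilon$. The $\varepsilon_t$ are independent and centred, with bounded fourth moments. Their variances are bounded below. Indeed, $(Q_{it}(\tau)-Y_{it})_+$ is zero with probability at least $1/2$, and it is at least $\tau/(2M)$ with probability at least $\tau/2$. Lyapunov's theorem gives asymptotic normality after standardization.

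It remains to check the variance estimator. By Chebyshev's inequality, $T^{-1}\sum_t(\varepsilon_t^2-E\varepsilon_t^2)\widetilde X_t\widetilde X_t^\top=o_p(1)$. We also have $\|\widehat X-\widetilde X\|=O_p(\sqrt{\log T})$, $\max_t|\varepsilon_t|=O_p(T^{1/4})$, and
$$\|\widehat\varepsilon-\varepsilon\|\le\|P_{\widehat W}\varepsilon\|+\|R\|+C\|\widehat G\|=o_p(T^{1/4}).$$
Hence $\sum_t\|\widehat\varepsilon_t\widehat X_t-\varepsilon_t\widetilde X_t\|^2=o_p(T)$. It follows that $T\{\widehat V_i-\operatorname{Var}(\widehat\beta_i^{\,\rm or})\}=o_p(1)$, which proves the second assertion. ∎

**Lemma D.1.** *Let Assumptions 3.1 and 3.2 hold for $n$ cells, and let $x\in[3/4,5/4]$. Let $\mathcal A$ be a nonrandom set of clipped elements of a set $\mathcal P$ as in Lemma C.1. Let $\widehat a$ maximize $\sum_jZ_j(a_j,x)$ over $\mathcal A$ to within $1$. Put*
$$\zeta^2=\inf_{a\in\mathcal A}\|a-q(x)\|^2+D\log n,\qquad R=Z(\widehat a,x)-Z(q(x),x).$$
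*For each nonrandom $w\in[-1,1]^n$, with probability at least $1-C/n$, we have $\|R\|\le C\zeta$ and $|\langle w,R\rangle|\le C\zeta^2$.*

*Proof.* Suppress $x$. By Assumption 3.2,
$$\min(|y-q_j|/M,\ \tau/4)\le|P(Y_j\le y)-\tau x|\le M|y-q_j|.$$
So (2.2) gives $g_j(a_j)\asymp(a_j-q_j)^2$ on $[-2,2]$.

Apply Lemma C.1(a) with uniform $\mu$ and $z=n^{-3/2}$. It shows that $\mathcal A$ has a $1/n$-net in supremum norm of log-cardinality at most $CD\log n$. Each $Z_j$ is $C$-Lipschitz in $a_j$. Hoeffding's inequality on the net gives, with probability at least $1-C/n$,
$$|\langle w,Z(a)-Z(q)+g(a)\rangle|\le C(\|a-q\|+1)\sqrt{D\log n}\quad\text{for all }a\in\mathcal A. \tag{D.1}$$
Use (D.1) with $w=\mathbf 1$ to compare $\widehat a$ with a nearly best approximation of $q$. This yields $\|\widehat a-q\|^2\le C\zeta^2+C\zeta\|\widehat a-q\|$, so $\|\widehat a-q\|\le C\zeta$. The Lipschitz property gives the first bound, and (D.1) gives the second. ∎

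**Lemma D.2.** *Under the conditions of Theorem 3.3, let $x\in\{1-b,1,1+b\}$ and $F=F_{\tau x}$. With probability tending to one, $\widehat F_x$ has the same column space as $F+\widehat G$, where $F^\top\widehat G=0$ and $\|\widehat G\|=O_p(\sqrt{\log T})$. Moreover, $\langle\Psi,\widehat G\rangle=o_p(\sqrt T)$ for every nonrandom $T\times r$ matrix $\Psi$ with bounded entries and $F^\top\Psi=0$.*

*Proof.* All matrices below omit unit $i$. Each summand in Assumption 3.3(3) is at most $M^2\|M_FG\|^2$, so that assumption survives the omission with a smaller constant. Write $L=L(x)$, $\lambda_k=x\lambda_{k,\tau x}$, $W_k=(X_k,F)$ and $\epsilon=\sqrt{T\log T}$.

As in (C.1), $q(x)$ is a limit of elements of $\mathcal M_{2r}$ with entries in $[-2,2]$. The responses in Step 1 of Algorithm 2 can therefore be written as $L+\mathcal E+R$, where $\mathcal E=Z(q(x),x)-L$ and $R$ satisfies Lemma D.1 with $\zeta\le C\epsilon$.

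The entries of $\mathcal E$ are independent and centred, with bounded fourth moments. For such matrices $E\|\mathcal E\|_{\rm op}\le C(\sqrt N+\sqrt T)$ (Latała, 2005). Hence $\|\mathcal E+R\|_{\rm op}=O_p(\epsilon)$.

*Step 1: consistency.* The least squares fit $\widehat L$ satisfies $\|\widehat L-L\|^2\le2\langle\mathcal E+R,\widehat L-L\rangle+1$. Truncate the entries of $\mathcal E$ at $\log T$ and recentre them. The discarded part has norm $o_p(T)$. For the retained part, Lemma C.1(b) and Dudley's bound show that its inner products with unit vectors of $\mathcal M_{2r}$ are uniformly $O_p(\sqrt T\log T)$. Thus $\|\widehat L-L\|=o_p(T)$.

*Step 2: local coordinates.* Let $\xi=((\gamma_k)_k,G)$, where $\gamma_k\in\mathbb R^{p+r}$ and $F^\top G=0$. Let $l_k$ be the last $r$ coordinates of $\gamma_k$, and put $|\xi|^2=T\sum_k\|\gamma_k\|^2+N\|G\|^2$. Define two matrices by their rows:
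$$A(\xi)_k=W_k\gamma_k+G\lambda_k,\qquad\Gamma(\xi)_k=Gl_k .$$
Then $L+A(\xi)+\Gamma(\xi)\in\mathcal M_r$, with factor matrix $F+G$. The matrix $\Gamma(\xi)$ has rank at most $r$ and norm at most $C|\xi|^2/T$.

Since $M_{W_k}A(\xi)_k=M_{W_k}G\lambda_k$, Assumption 3.3(3) gives $N\|G\|^2\le C\|A(\xi)\|^2$. Parts 1 and 2 of that assumption then give $\|A(\xi)\|\asymp|\xi|$.

Assumption 3.3(3) also gives $N\|M_{\widehat F_x}F\|^2\le C\|\widehat L-L\|^2$. By Step 1, the principal angles between the column spaces of $\widehat F_x$ and $F$ tend to zero. So the former has a basis $F+\widehat G$ with $F^\top\widehat G=0$ and $\|\widehat G\|\le C\|M_{\widehat F_x}F\|$. Thus $\widehat L=L+A(\widehat\xi)+\Gamma(\widehat\xi)$ for some $\widehat\xi=((\widehat\gamma_k)_k,\widehat G)$, and
$$(X_k,F+\widehat G)\widehat\gamma_k=\widehat L_k-L_k-\widehat G\lambda_k .$$
With probability tending to one, all the matrices on the left have smallest singular value at least $c\sqrt T$. Hence $|\widehat\xi|\le C\|\widehat L-L\|=o_p(T)$.

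*Step 3: linearization.* Let $A^*=A(\xi^*)$ be the projection of $\mathcal E+R$ onto the range $\mathcal T$ of $A$. This is a nonrandom space of dimension $O(T)$, so $|\xi^*|=O_p(\epsilon)$. The least squares criterion at $\xi$ equals
$$\|\mathcal E+R-A^*\|^2+\|A(\xi)-A^*\|^2-2\langle\mathcal E+R-A(\xi),\Gamma(\xi)\rangle+\|\Gamma(\xi)\|^2 .$$
For $|\xi|\le T$, the last two terms are bounded in absolute value by $C(\|\mathcal E+R\|_{\rm op}+|\xi|)|\xi|^2/T$. Comparing $\widehat\xi$ with $\xi^*$ gives
$$\|A(\widehat\xi)-A^*\|^2\le1+C\{O_p(\epsilon)+|\widehat\xi|\}\,|\widehat\xi|^2/T+O_p(\epsilon^3/T).$$
The middle term is $o_p(1)|\widehat\xi|^2$. Hence $|\widehat\xi|=O_p(\epsilon)$, and so $\|\widehat G\|=O_p(\sqrt{\log T})$. Substituting back gives $\|A(\widehat\xi)-A^*\|^2=O_p(\epsilon^3/T)=o_p(T)$.

*Step 4: linear functionals.* The map $A(\xi)\mapsto\langle\Psi,G\rangle$ is linear on $\mathcal T$, with norm $O(1)$. Represent it by $H=A(\xi_H)$, where $|\xi_H|=O(1)$, and let $G_H$ be the last component of $\xi_H$.

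Testing against $G=0$ gives $W_k^\top H_k=0$, so $H_k=M_{W_k}G_H\lambda_k$. Testing against $\gamma_k=0$ gives $\sum_kH_k\lambda_k^\top=\Psi$, because both sides are orthogonal to $F$. Thus
$$G_H\sum_k\lambda_k\lambda_k^\top=\Psi+\sum_kP_{W_k}G_H\lambda_k\lambda_k^\top .$$
The rows of $P_{W_k}$ have norm $O(T^{-1/2})$, and $\|G_H\|=O(T^{-1/2})$. So $P_{W_k}G_H$ has entries $O(1/T)$, and the right side has bounded entries. Assumption 3.3(3) implies that the eigenvalues of $\sum_k\lambda_k\lambda_k^\top$ are at least $cN$. Hence $G_H$ and $H$ have entries $O(1/T)$.

Lemma D.1 now gives $\langle H,R\rangle=O_p(\epsilon^2/T)=O_p(\log T)$. Also $\langle H,\mathcal E\rangle=O_p(1)$. Therefore
$$\langle\Psi,\widehat G\rangle=\langle H,\mathcal E+R\rangle+\langle H,A(\widehat\xi)-A^*\rangle=o_p(\sqrt T). \qquad ∎$$
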